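\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bbeta}{{\boldsymbol \beta}}
\newcommand{\bgamma}{{\boldsymbol \gamma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Bayesian Sparse Deep Learning:\\ A Short Proof of Posterior Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsity makes it possible to learn a deep neural network with many more parameters than observations. The main theorem of Sun, Song and Liang expresses this as a posterior contraction rate under a mixture Gaussian prior. Its proof combines a general testing theorem with an entropy calculation over sparse architectures. We give a short proof that uses neither. We cut the parameter space into equal cubes and bound a weighted sum of powers of their prior probabilities. This sum factorizes over the connections, which leaves a one-dimensional geometric series. The argument is self-contained and gives the same rate and the same exponential bounds for the ordinary posterior, with growing depth, width and input dimension. The original proof uses two conditions that its statement omits. We need only weaker forms of them, show by counterexamples that neither can be deleted, and give the rate that holds without them.
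\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are now routinely fitted with far more connections than training samples. One way to control such a model is to give every connection a mixture of a very narrow and a wide Gaussian distribution as its prior. \citet{SSL}, hereafter SSL, built a theory of sparse deep learning on this prior. Its foundation is their Theorem 2.1, by which the posterior contracts around the true distribution at a rate governed by the size of a sparse approximating network.

The theorem raises two questions: (i) Can it be proved without enumerating sparse architectures? and (ii) which conditions does it really require? We address both with one calculation.

Posterior contraction for sparse DNNs is usually obtained from the testing theory of \citet{GGV}; see \citet{PR}, \citet{LL}, \citet{LLPJ} and \citet{ZLMW}. SSL follow this route through a proposition of \citet{Jiang}. They construct a sieve that restricts the size of the weights, the number of active connections and the number of active inputs. They bound its entropy by counting architectures, using a perturbation estimate that treats active and inactive connections on separate scales. Finally, they bound the prior mass of its complement with the binomial inequality of \citet{ZS}. Much shorter arguments exist when the likelihood is raised to a power less than one \citep{BPY,CE,NWA}, but those arguments concern a different posterior.

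For the ordinary posterior, \citet{Walker} and \citet{WLP} replaced tests by a martingale argument, and entropy by a sum of square roots of prior probabilities. \citet{XR} and \citet{Xing} allowed any power less than one, under the name of Hausdorff $\alpha$-entropy, and observed that the sum can stay bounded while metric entropy diverges. Related summability conditions appear in \citet{BC} and \citet{Zhang}. This line of work is the closest to ours in method, and the general principle used below belongs to it.

Our contribution is to show that, for the mixture Gaussian prior, this principle removes all of the combinatorics. We partition the parameter space into cubes $Q_\bk$ with a common side $\delta$ and centers $\delta\bk$. Writing $\sigma_{1,n}$ for the standard deviation of the wide component, we prove that
\begin{equation}\label{key}
\sum_{\bk}\pi(Q_\bk)^a\exp(\|\delta\bk\|_1/\sigma_{1,n})\le 2
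\end{equation}
for a fixed $a<1$ close to one. The left side is a power of a one-dimensional series. The single estimate \eqref{key} does the work of the sieve, the entropy bound and the binomial tail bounds. The only property of the network that is needed is a Lipschitz bound in terms of the $\ell_1$ norm of its parameters. Every step, including Walker's, is proved below from elementary inequalities.

As for the second question, SSL's theorem is false if its printed hypotheses are read literally. Its proof also uses a lower bound on the mixing proportion and a pointwise bound on the approximation error. We state weaker forms of both conditions and prove the full conclusion under them, so every case covered by the original argument is covered here.

Section 2 presents the model, the theorem and two counterexamples, and Section 3 comments on the scope of the method. The proofs follow in the supplementary material.

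\section{Posterior Consistency of Sparse DNNs: Theory}

\subsection{The Network and the Mixture Gaussian Prior}

The data $D_n=(\bx^{(i)},y^{(i)})_{i=1}^n$ are i.i.d., with law $P^*$ and expectation $E^*$. Given $\bx\in\mathbb R^{p_n}$, the response has density $f_{\mu^*(\bx)}$, where
\[
f_u(y)=\exp\{uy-\Lambda(u)\}.
\]
For normal regression with unit variance, $\Lambda(u)=u^2/2$ and the base measure is $N(0,1)$. For logistic regression, $\Lambda(u)=\log(1+e^u)$ and the base measure is counting measure on $\{0,1\}$. In both cases $0<\Lambda''\le1$.

The function $\mu^*$ is modeled by the network
\[
\mu_\bbeta(\bx)=\bw^{H_n}\psi\big[\cdots\psi[\bw^1\bx+\bb^1]\cdots\big]+\bb^{H_n},
\]
whose layers have widths $L_0=p_n,L_1,\dots,L_{H_n}=1$. The largest hidden width is $\overline L$, and $\bbeta$ lists all $K_n=\sum_{h=1}^{H_n}L_h(L_{h-1}+1)$ weights and biases, which we call connections. Under the prior $\pi$ they are independent, with
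\[
\beta_i\sim\lambda_nN(0,\sigma_{1,n}^2)+(1-\lambda_n)N(0,\sigma_{0,n}^2).
\]
We write $p_\bbeta$ and $p_{\mu^*}$ for the joint densities of $(\bx,y)$ under $\mu_\bbeta$ and $\mu^*$, and $d(p,q)=\{\int(\sqrt p-\sqrt q)^2\}^{1/2}$ for the Hellinger distance. The symbol $\lesssim$ hides a constant independent of $n$.

\subsection{Posterior Contraction}

SSL's assumptions on the model are the following.
\begin{enumerate}
\item[A.1] The input lies in $\Omega=[-1,1]^{p_n}$ and has a density bounded uniformly in $n$.
\item[A.2] There is a network $\bbeta^*$ with $r_n\ge1$ nonzero connections and $s_n$ active inputs whose error $\Delta_n=\mu_{\bbeta^*}-\mu^*$ satisfies $\|\Delta_n\|_{L^2(\Omega)}\le\varpi_n\to0$. For constants $C_1>0$ and $0<\varepsilon<1$,
\[
\|\bbeta^*\|_\infty\le E_n=n^{C_1},\qquad
\zeta_n^2:=\frac{r_nH_n\log n+r_n\log\overline L+s_n\log p_n}{n}\lesssim n^{-\varepsilon}.
\]
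\item[A.3] The activation $\psi$ is a fixed 1-Lipschitz function.
\end{enumerate}
Their conditions on the prior, with constants $\tau,\alpha>0$, are\footnote{Numbered references to SSL are to the arXiv version. We read their $\sigma_{1,0}$ as $\sigma_{1,n}$. They also impose a second upper bound on $\sigma_{0,n}$ and take $\bbeta^*$ to have the fewest possible connections. We need neither requirement, and neither affects the counterexamples of Section \ref{sharp}.}
\begin{enumerate}
\item[P.1] $K_n\lambda_n\lesssim(n^{H_n}\overline Lp_n)^{-\tau}$;
\item[P.2] $E_n/(H_n\log n+\log\overline L)^{1/2}\lesssim\sigma_{1,n}\lesssim n^\alpha$;
\item[P.3] $\sigma_{0,n}\lesssim 1/\{\sqrt n\,K_n(n^{3/2}\sigma_{1,n}/H_n)^{H_n}\}$.
\end{enumerate}
As Remark \ref{tacit} explains, their proof also relies on stronger forms of two further conditions:
\begin{enumerate}
\item[A.4] $r_n\log(1/\lambda_n)\lesssim n(\varpi_n^2+\zeta_n^2)$;
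\item[A.5] $\|\Delta_n\|_\infty:=\sup_{\bx\in\Omega}|\Delta_n(\bx)|=O(1)$.
\end{enumerate}

\begin{theorem}[SSL, Theorem 2.1]\label{main}
Under A.1--A.5 and P.1--P.3, there are a constant $c>0$ and a sequence $\epsilon_n\to0$, with $\epsilon_n^2=O(\varpi_n^2+\zeta_n^2)$ and $n\epsilon_n^2\to\infty$, such that for all large $n$,
\begin{equation}\label{post}
\begin{split}
&P^*\big\{\pi[d(p_\bbeta,p_{\mu^*})>4\epsilon_n\mid D_n]\ge2e^{-cn\epsilon_n^2}\big\}\le2e^{-cn\epsilon_n^2},\\
&E^*\pi[d(p_\bbeta,p_{\mu^*})>4\epsilon_n\mid D_n]\le4e^{-2cn\epsilon_n^2}.
\end{split}
\end{equation}
\end{theorem}

We obtain Theorem \ref{main} from an inequality that requires neither A.4 nor A.5. Define
\[
\xi_n^2=\varpi_n^2+\frac{r_n\log(1/\lambda_n)}{n},\qquad V_n=\sum_{i=1}^n\Delta_n(\bx^{(i)})^2.
\]

\begin{theorem}\label{general}
Assume A.1--A.3, P.1--P.3 and $\xi_n\to0$. There are constants $c,M>0$ such that, for all large $n$ and all $\epsilon\ge M\xi_n$,
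\begin{equation}\label{master}
E^*\pi[d(p_\bbeta,p_{\mu^*})>4\epsilon\mid D_n]\le3e^{-2cn\epsilon^2}+P^*(V_n>2cn\epsilon^2).
\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{S1}, with one fact about networks deferred to Section \ref{S3}. Three remarks relate them to the original statement.

\begin{remark}\label{tacit}
SSL deduce their theorem from their Theorem S1. Its first condition requires the prior density to be at least $\exp\{-C(H_n\log n+\log\overline L)\}$ on $[-E_n-1,E_n+1]$. At the endpoints this density is at most $\sqrt n\lambda_n+e^{-n}$ for large $n$. The condition therefore forces $\log(1/\lambda_n)\lesssim H_n\log n+\log\overline L$, which implies A.4. When checking the prior mass condition (c), they use $|\Delta_n(\bx)|\le\varpi_n$ at every $\bx$, which implies A.5.
\end{remark}

\begin{remark}
If the two sides of P.1 have the same order, then $\log(1/\lambda_n)\asymp H_n\log n+\log\overline L+\log p_n$. In this case A.4 is automatic when $\log p_n\lesssim H_n\log n+\log\overline L$, and also when $r_n\lesssim s_n$.
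\end{remark}

\begin{remark}\label{l2}
By A.1, A.2 and Markov's inequality, the last term in \eqref{master} is $O(\varpi_n^2/\epsilon^2)$. Hence the hypotheses of Theorem \ref{general} alone give $E^*\pi[d(p_\bbeta,p_{\mu^*})>M_n\xi_n\mid D_n]\to0$ for every $M_n\to\infty$.
\end{remark}

\subsection{Necessity of the Two Implicit Conditions}\label{sharp}

The next two results are proved in Section \ref{S2} and play no part in the proofs of the theorems. The first shows that the term $r_n\log(1/\lambda_n)/n$ in $\xi_n^2$ cannot be improved in general.

\begin{proposition}\label{lower}
Let $\bx$ be uniform on $\Omega$ and let $\psi$ be the ReLU. Take $H_n=2$, $L_1=2m$ with $1\le m=m_n\le n$, and $E_n=\sigma_{1,n}=n^2$. Let $\lambda_n$ satisfy P.1. In either regression model there is a function $\mu^*=\mu_{\bbeta^*}$, with $r_n\asymp m$, $s_n=1$ and $\|\bbeta^*\|_\infty\le E_n$, such that
\[
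E^*\pi\big[d^2(p_\bbeta,p_{\mu^*})\le c'\min\{1,r_n\log(1/\lambda_n)/n\}\bigm| D_n\big]\to0
\]
for a constant $c'>0$, whenever $\sigma_{0,n}$ tends to zero fast enough.
\end{proposition}

For example, take $m\asymp n^{1/2}$ and $\log p_n\asymp n^{3/4}$. Then $\varpi_n=0$, $\zeta_n^2\asymp n^{-1/4}$, and all hypotheses of Theorem \ref{main} other than A.4 hold. Yet the minimum above is eventually one, so the posterior is inconsistent, whichever sequence $\lambda_n$ is chosen subject to P.1.

\begin{proposition}\label{outlier}
There is a normal regression problem satisfying A.1--A.4 and P.1--P.3, with $\sigma_{0,n}$ as small as desired, in which \eqref{post} fails for every $c>0$ and every sequence with $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$.
\end{proposition}

\section{Discussion}

The proof shows what each prior condition is for. Condition P.3 confines the narrow component to the central interval of the grid, up to an exponentially small probability. Condition P.2 lets the wide component reach the true weights while spreading it over only moderately many intervals. The factor $(n^{H_n}\overline Lp_n)^{-\tau}$ in P.1 pays for those intervals. Their number enters the one-dimensional series with exponent $1-a$, so any $\tau>0$ suffices once $a$ is close to one. This is why we use a general power in place of the square root.

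SSL derive structure selection consistency from \eqref{post} and an identifiability condition, so that deduction applies unchanged under the hypotheses of Theorem \ref{main}. Their Laplace approximation and their generalization bounds for classification use further arguments, which we have not revisited.

\newpage
\section*{Supplementary Material}

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section \ref{S1} proves the two theorems, Section \ref{S2} proves the two propositions, and Section \ref{S3} proves the Lipschitz bound for networks. Throughout, $n$ is large and $C$ is a constant that may change from line to line. We drop the subscript $n$ except in $p_n$, $E_n$ and $\epsilon_n$.

\section{Proofs on Posterior Contraction}\label{S1}

\subsection{Basic Formulas}

For every real $t$,
\begin{equation}\label{affinity}
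\int f_u^tf_v^{1-t}=\exp\{\Lambda(tu+(1-t)v)-t\Lambda(u)-(1-t)\Lambda(v)\}.
\end{equation}
Since $\Lambda''\le1$, the choices $t=1/2$ and $t=-1$ give $\int\sqrt{f_uf_v}\ge e^{-(u-v)^2/8}$ and $\int f_v^2/f_u\le e^{(u-v)^2}$. The first bound implies
\begin{equation}\label{hell}
d(p_\bbeta,p_{\bbeta'})\le\|\mu_\bbeta-\mu_{\bbeta'}\|_\infty.
\end{equation}
Write $z_i=(\bx^{(i)},y^{(i)})$ and
\[
R(\bbeta)=\prod_{i=1}^n\frac{p_\bbeta(z_i)}{p_{\mu^*}(z_i)},\qquad Z(Q)=\int_QR\,d\pi,\qquad Z=Z(\mathbb R^K).
\]
Then $\pi(Q\mid D_n)=Z(Q)/Z$ and $E^*Z(Q)=\pi(Q)$. If $\pi(Q)>0$, Jensen's inequality gives $Z^{-1}\le Z(Q)^{-1}\le\pi(Q)^{-2}\int_QR^{-1}d\pi$. Conditioning on $X=(\bx^{(i)})_{i\le n}$ and using the bound for $t=-1$, we get a standard estimate of the denominator \citep[cf.][]{SW}:
\begin{equation}\label{denom}
E^*(Z^{-1}\mid X)\le\frac1{\pi(Q)}\,\sup_{\bbeta\in Q}\,\exp\Big\{\sum_{i=1}^n(\mu_\bbeta-\mu^*)^2(\bx^{(i)})\Big\}.
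\end{equation}

\subsection{The Likelihood of a Small Set}

The following is the argument of \citet{Walker}, with a general exponent as in \citet{XR}.

\begin{lemma}\label{cell}
Let $1/2\le a<1$ and $\pi(Q)>0$. Suppose that $d(p_{\bbeta_0},p_{\mu^*})\ge2\epsilon$ and that $d(p_\bbeta,p_{\bbeta_0})\le\epsilon$ for all $\bbeta\in Q$. Then $E^*[Z(Q)^a]\le\pi(Q)^ae^{-(1-a)n\epsilon^2}$.
\end{lemma}

\begin{proof}
By Bayes' rule, $Z(Q)=\pi(Q)\prod_{i=1}^nq_i(z_i)/p_{\mu^*}(z_i)$, where $q_i$ is the posterior mean of $p_\bbeta$ given $\bbeta\in Q$ and $z_1,\dots,z_{i-1}$. As $d^2(\cdot,p_{\bbeta_0})$ is convex, $d(q_i,p_{\bbeta_0})\le\epsilon$, and hence $d(q_i,p_{\mu^*})\ge\epsilon$. The weighted arithmetic--geometric mean inequality gives $q^ap^{1-a}\le(2a-1)q+2(1-a)\sqrt{qp}$. Therefore
\[
E^*\Big[\Big(\frac{q_i(z_i)}{p_{\mu^*}(z_i)}\Big)^a\Bigm|z_1,\dots,z_{i-1}\Big]
=\int q_i^ap_{\mu^*}^{1-a}\le1-(1-a)d^2(q_i,p_{\mu^*})\le e^{-(1-a)\epsilon^2}.
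\]
Apply this for $i=n,n-1,\dots,1$.
\end{proof}

\subsection{The Mixture Gaussian Prior on a Grid}

Assume the hypotheses of Theorem \ref{general}, and put
\[
\ell=\log(n^H\overline Lp_n),\qquad
\delta=\frac1K\Big(\frac{H}{n^{3/2}\sigma_1}\Big)^H,\qquad \rho=\frac{\delta}{\sigma_1}.
\]
The bound $K\le2H\overline L^2p_n$, condition P.1 and condition P.2 give, respectively,
\begin{equation}\label{sizes}
\log K\le2\ell,\qquad r\ell\lesssim n\xi^2=o(n),\qquad 1\le E_n\lesssim\sigma_1\sqrt\ell.
\end{equation}
In particular $H=o(n)$ and $\sqrt n\,\sigma_1\ge1$. Using that $h\mapsto(h/n)^h$ decreases on $[1,n/e]$, and that $\sigma_1\lesssim n^\alpha$, we obtain
\begin{equation}\label{mesh}
K\delta\le(H/n)^H\le1/n\le\sigma_1,\qquad 0\le\log(1/\rho)\lesssim\ell.
\end{equation}
For $\bk\in\mathbb Z^K$, let $Q_\bk=\delta\bk+[-\delta/2,\delta/2)^K$. Call this cube \emph{moderate} if $\rho\|\bk\|_1\le n$. Let $Q^*$ be the cube that contains $\bbeta^*$.

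\begin{lemma}\label{grid}
There is a constant $a\in[1/2,1)$ such that, for all large $n$:
\begin{itemize}
\item[(i)] $\sum_\bk\pi(Q_\bk)^ae^{\rho\|\bk\|_1}\le2$;
\item[(ii)] $Q^*$ is moderate and $\pi(Q^*)\ge e^{-Cn\xi^2}$;
\item[(iii)] $\|\mu_\bbeta-\mu_{\bbeta'}\|_\infty\le\xi$ whenever $\bbeta$ and $\bbeta'$ lie in the same moderate cube.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\pi_j$ be the prior probability that one connection falls in $\delta j+[-\delta/2,\delta/2)$. For $j\ne0$, this interval is at distance at least $\delta|j|/2$ from zero. Condition P.3 reads $\sigma_0\lesssim\delta/\sqrt n$. Bounding the wide component by its density and the narrow one by its tail, we find a constant $c_0>0$ with
\[
\pi_j\le\lambda\rho\,e^{-\rho^2j^2/8}+e^{-c_0nj^2},\qquad j\ne0.
\]
Since $t-t^2/16\le16-t$, we have $\sum_{j\ne0}e^{\rho|j|-\rho^2j^2/16}\le2e^{16}\sum_{j\ge1}e^{-\rho j}\le2e^{16}/\rho$. For $1/2\le a<1$, subadditivity of $t\mapsto t^a$ and $\rho\le1$ now give
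\[
\theta:=K\sum_{j\ne0}\pi_j^ae^{\rho|j|}
\lesssim(K\lambda)^a(K/\rho)^{1-a}+Ke^{-c_0n/2}
\lesssim e^{-a\tau\ell+(1-a)C\ell}+e^{2\ell-c_0n/2}.
\]
The last step uses P.1, \eqref{sizes} and \eqref{mesh}, and $C$ does not depend on $a$. Fix $a$ so close to one that $a\tau>(1-a)C$. Then $\theta\to0$, because $\log n\le\ell=o(n)$. By independence,
\[
\sum_\bk\pi(Q_\bk)^ae^{\rho\|\bk\|_1}=\Big(\sum_{j\in\mathbb Z}\pi_j^ae^{\rho|j|}\Big)^K\le(1+\theta/K)^K\le2.
\]

(ii) Rounding a number to a nearest multiple of $\delta$ at most doubles its absolute value. Thus the index of $Q^*$ satisfies $\rho\|\bk\|_1\le2rE_n/\sigma_1\lesssim r\sqrt\ell=o(n)$. The zero coordinates of $\bbeta^*$ contribute to $\pi(Q^*)$ a factor of at least $\pi_0^K\ge1-K\sum_{j\ne0}\pi_j\ge1-\theta$. Each of the other $r$ coordinates contributes at least
\[
\frac{\lambda\rho}{\sqrt{2\pi}}\exp\{-(E_n/\sigma_1+1)^2/2\}\ge\lambda e^{-C\ell}.
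\]
Hence $-\log\pi(Q^*)\lesssim r\log(1/\lambda)+r\ell\lesssim n\xi^2$.

(iii) By \eqref{mesh}, $\|\bbeta'-\bbeta\|_1\le K\delta\le\sigma_1$ and $\|\bbeta\|_1\le(n+1)\sigma_1$. Lemma \ref{lip} gives
\[
\|\mu_\bbeta-\mu_{\bbeta'}\|_\infty\lesssim K\delta\Big(1+\frac{2n\sigma_1}H\Big)^H
=\Big(\frac H{n^{3/2}\sigma_1}+\frac2{\sqrt n}\Big)^H\le\big(3\sqrt{H/n}\big)^H\le3\sqrt{H/n}.
\]
This is $o(\xi)$, since $n\xi^2\gtrsim\ell\ge H\log n$.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{general}}

\begin{proof}[Proof of Theorem \ref{general}]
Take $a$ from Lemma \ref{grid}, and set $c=(1-a)/10$, $t=2cn\epsilon^2$ and $A=\{\bbeta:d(p_\bbeta,p_{\mu^*})>4\epsilon\}$. We take $M\ge1$, so that $\epsilon\ge\xi$. We may assume $\epsilon\le1$, since otherwise $A$ is empty. Every cube that meets $A$ satisfies
\[
E^*[Z(Q_\bk)^a]\le e^{-5t}\,\pi(Q_\bk)^ae^{\rho\|\bk\|_1}.
\]
For a moderate cube, this follows from Lemma \ref{cell} with $\bbeta_0\in Q_\bk\cap A$, by \eqref{hell} and Lemma \ref{grid}(iii). For any other cube, $\rho\|\bk\|_1>n\ge5t$, and $E^*[Z(Q_\bk)^a]\le\pi(Q_\bk)^a$ by Jensen's inequality. Subadditivity and Lemma \ref{grid}(i) yield
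\[
E^*[Z(A)^a]\le\sum_{\bk:\,Q_\bk\cap A\ne\emptyset}E^*[Z(Q_\bk)^a]\le2e^{-5t}.
\]

By Lemma \ref{grid}(ii) and (iii), $(\mu_\bbeta-\mu^*)^2\le2\xi^2+2\Delta^2$ for $\bbeta\in Q^*$, and \eqref{denom} gives $E^*(Z^{-1}\mid X)\le e^{Cn\xi^2+2V}$. Choose $M$ so large that $\epsilon\ge M\xi$ implies $t\ge Cn\xi^2$. Markov's inequality then gives
\[
P^*(Z<e^{-4t},\ V\le t)\le e^{-4t+Cn\xi^2+2t}\le e^{-t}.
\]
On the event $Z\ge e^{-4t}$ we have $\pi(A\mid D_n)\le\pi(A\mid D_n)^a\le e^{4t}Z(A)^a$. Altogether,
\[
E^*\pi(A\mid D_n)\le2e^{-t}+e^{-t}+P^*(V>t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By A.2 and A.4, $\xi^2\lesssim\varpi^2+\zeta^2\to0$, and $n\xi^2\to\infty$ by \eqref{sizes}. Apply Theorem \ref{general} with $\epsilon_n=M\xi$, and let $t=2cn\epsilon_n^2$. By A.5, $e^{2\Delta^2}\le1+C\Delta^2$, so A.1 and A.2 give $E^*e^{2V}\le e^{Cn\varpi^2}$. After enlarging $M$ if necessary, $P^*(V>t)\le e^{Cn\varpi^2-2t}\le e^{-t}$. This proves the second line of \eqref{post}. The first follows from it by Markov's inequality.
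\end{proof}

\section{Proofs on the Necessity of the Conditions}\label{S2}

Both examples use two observations.
\begin{itemize}
\item[(a)] \emph{A symmetric tent of height $\eta$ over an interval differs from any affine function by at least $\eta/6$ on at least a third of the interval.} Rescale the tent to $\eta(1-|x|)$ on $[-1,1]$ and subtract the affine function. For $|x|\le1/3$, the second difference at the points $x-2/3$, $x$, $x+2/3$ has absolute value $\eta(4/3-2|x|)\ge2\eta/3$. So one of the three values is at least $\eta/6$ in absolute value.
\item[(b)] \emph{If $|v|\le2$, then $\int(\sqrt{f_u}-\sqrt{f_v})^2\gtrsim\min\{1,(u-v)^2\}$.} Indeed, the exponent in \eqref{affinity} with $t=1/2$ decreases as $u$ moves away from $v$, and $\Lambda''$ is bounded away from zero on $[-3,3]$.
\end{itemize}

\subsection{Proof of Proposition \ref{lower}}

\begin{proof}
Let $\eta^2=\min\{1,m\log(1/(K\lambda))/(12n)\}$. By P.1, $\log K\le2\ell\lesssim\log(1/(K\lambda))$. Hence $\eta^2\asymp\min\{1,m\log(1/\lambda)/n\}$ and $n\eta^2\to\infty$. Divide $[-1,1]$ into $m$ equal intervals, and let $\mu^*$ be the function of $x_1$ that has a symmetric tent of height $\eta$ over each. It is a linear combination of the $2m$ units $(x_1+1-j/m)_+$, $0\le j<2m$, with nonzero coefficients of absolute value at most $2m$. This defines $\bbeta^*$.

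Let $\bgamma$ be the set of connections drawn from the wide component, and obtain $\tilde\bbeta$ from $\bbeta$ by setting all others to zero. For fixed $n$, Lemma \ref{lip} shows that $\|\mu_\bbeta-\mu_{\tilde\bbeta}\|_\infty\to0$ in prior probability as $\sigma_0\to0$. For all sufficiently small $\sigma_0$, therefore,
\[
\pi(\|\mu_\bbeta-\mu_{\tilde\bbeta}\|_\infty>\eta/12)\le e^{-6n\eta^2},\qquad
\pi(|\bgamma|\ge m/2)\le(K\lambda)^{m/2}\le e^{-6n\eta^2},
\]
where the second estimate is a union bound. Suppose that neither event occurs. With $x_2,\dots,x_{p_n}$ fixed, $\mu_{\tilde\bbeta}$ has fewer than $m/2$ kinks in $x_1$, so it is affine on at least half of the intervals. By (a), $|\mu_\bbeta-\mu^*|\ge\eta/12$ on at least a sixth of $\Omega$. By (b), $d(p_\bbeta,p_{\mu^*})>c_1\eta$ for a constant $c_1>0$. Thus $G=\{\bbeta:d(p_\bbeta,p_{\mu^*})\le c_1\eta\}$ has $\pi(G)\le2e^{-6n\eta^2}$.

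Since $\tilde\bbeta=0$ with probability at least $1-K\lambda\to1$, the set $Q=\{\bbeta:\|\mu_\bbeta\|_\infty\le\eta\}$ has prior mass at least $1/2$. By \eqref{denom}, $E^*Z^{-1}\le2e^{4n\eta^2}$. The Cauchy--Schwarz inequality gives
\[
E^*\pi(G\mid D_n)\le E^*\sqrt{Z(G)/Z}\le\{\pi(G)\,E^*Z^{-1}\}^{1/2}\le2e^{-n\eta^2}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{outlier}}

\begin{proof}
Take $p_n=L_1=1$, $H=2$ and $\psi(t)=t$, so that the networks are the affine functions. Let $x$ be uniform on $[-1,1]$, let $E_n=\sigma_1=n$ and $\lambda=n^{-2}$, and choose any $\sigma_0$ satisfying P.3. Put
\[
\mu^*(x)=x+n^{-1/4}|x|+n^2\,\mathbf 1\{0\le x\le n^{-5}\}.
\]
The hypotheses hold with $\mu_{\bbeta^*}(x)=x$, $r=2$, $s=1$, $\tau=1$ and $\varpi=2n^{-1/4}$.

Suppose that \eqref{post} holds for all large $n$. Then $G=\{\bbeta:d(p_\bbeta,p_{\mu^*})\le4\epsilon_n\}$ is eventually nonempty. Observations (a) and (b), the latter applied outside $[0,n^{-5}]$, force $\epsilon_n\gtrsim n^{-1/4}$. Hence $E^*\pi(G^c\mid D_n)\le4e^{-c_2\sqrt n}$ for some $c_2>0$. Also, by (b) and $\epsilon_n\to0$, any sequence of networks taken from the sets $G$ converges to $x$ in measure. Since they are affine, they converge uniformly. Thus eventually $\|\mu_\bbeta\|_\infty\le2$ for all $\bbeta\in G$.

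The networks with $3\le\mu_\bbeta\le5$ have prior mass $\gtrsim n^{-3}$: it suffices that the output bias lie in $[7/2,9/2]$ and the other three connections in $[-1/2,1/2]$. With probability $\gtrsim n^{-5}$, the point $x^{(1)}$ is the only input in $[0,n^{-5}]$ and the absolute regression errors sum to at most $2n$. On that event,
\[
\sum_{i=1}^n\log f_{\mu_\bbeta(x^{(i)})}(y^{(i)})=n^2\mu_\bbeta(x^{(1)})+O(n)
\]
uniformly over $\|\mu_\bbeta\|_\infty\le5$, and so $\pi(G\mid D_n)\lesssim n^3e^{-n^2+O(n)}\to0$. It follows that $E^*\pi(G^c\mid D_n)\gtrsim n^{-5}$, a contradiction.
\end{proof}

\section{A Mathematical Fact about DNNs}\label{S3}

Layerwise estimates of the following kind are standard; see \citet{TXL} for their use with $\ell_1$ constraints. No sparsity is assumed.

\begin{lemma}\label{lip}
Under A.3, with $\kappa=\max\{1,|\psi(0)|\}$, all $\bbeta,\bu\in\mathbb R^K$ satisfy
\[
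\|\mu_{\bbeta+\bu}-\mu_\bbeta\|_\infty\le\kappa\|\bu\|_1\Big(1+\frac{\|\bbeta\|_1+\|\bu\|_1}{H}\Big)^H.
\]
\end{lemma}

\begin{proof}
Let $\bbeta^h$ and $\bu^h$ be the coordinates in layer $h$, and let $a_h=\|\bbeta^h\|_1+\|\bu^h\|_1$. Pass from $\bbeta$ to $\bbeta+\bu$ one layer at a time. In every intermediate network, layer $h$ has $\ell_1$ norm at most $a_h$. Since $|\psi(t)|\le\kappa+|t|$, induction shows that on $\Omega$ each input to layer $h$, including the constant 1 that multiplies the bias, is at most $\kappa\prod_{j<h}(1+a_j)$ in absolute value. Changing layer $h$ therefore moves each of its outputs by at most $\kappa\|\bu^h\|_1\prod_{j<h}(1+a_j)$. Each later layer $j$ multiplies the largest change by at most $a_j$. Summing over $h$ bounds the total change by $\kappa\|\bu\|_1\prod_{j=1}^H(1+a_j)$, and the arithmetic--geometric mean inequality finishes the proof.
\end{proof}

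\end{document}
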